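# Censored quantile regression with many varying coefficients: asymptotic normality and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wan and Zhou (2015) established asymptotic normality in censored varying-coefficient quantile regression with a fixed number $p$ of covariates and a root-$n$ estimable censoring distribution. We let $p$ grow, without sparsity, and also allow censoring to follow a Cox model in all the covariates. We assume a well-conditioned sub-Gaussian design, bounded censoring weights, a coefficient vector that is $\gamma$-Hölder in Euclidean norm, and a conditional density that is positive and $s$-Hölder near the quantile, $s\ge1$. The Cox case also requires a bounded linear predictor and adequate follow-up. For known $\gamma$ and $s$, we construct an estimator that is asymptotically normal at the fixed-dimensional rate if $s<2\gamma$ and $p=o(n^{s/(s+1)})$, or if $s\ge2\gamma$ and $p\le n^{2\gamma/(2\gamma+1)-\epsilon}$. Neither exponent can be increased. For $2\le p\le n^{1-\eta}$, we determine the minimax rate for one coefficient, up to a logarithmic factor when $s<2\gamma$ and up to $n^{\epsilon}$ otherwise.

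*Keywords:* Bias correction; Covariate-dependent censoring; Increasing dimension; Inverse probability weighting; Minimax rate

## 1. Introduction

Quantile regression (QR), introduced by Koenker and Bassett (1978), describes how covariates act on different parts of a response distribution. Letting the coefficients vary with an effect modifier adds flexibility while requiring smoothing in only one variable. Honda (2004), Kim (2007) and Cai and Xu (2008) developed this approach for complete data.

For censored responses, linear QR has been studied by Portnoy (2003), Peng and Huang (2008) and Wang and Wang (2009), and varying coefficients by Yin et al. (2014) and Xie et al. (2015). Theorem 2 of the last paper gives a normal limit, at rate $\sqrt{nh}$ for bandwidth $h$, for an inverse probability weighted local linear estimator. It treats the number $p$ of covariates as fixed and assumes a root-$n$ expansion for the estimated censoring distribution. It therefore does not say how many covariates the model can accommodate.

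Results for growing $p$ mostly concern constant coefficients. Improving on He and Shao (2000), He et al. (2023) obtained normality of smoothed linear QR when $p^{8/3}=o(n)$, and He et al. (2022) treated the censored linear quantile process in increasing dimension. Dai and Kolar (2020) allowed varying coefficients, but required sparsity and complete data. Weaker growth conditions are available for smooth estimating equations (Lin et al., 2024) and smooth functionals (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). The QR score, however, is discontinuous.

The objective of this paper is to find how large $p$ can be. We assume a well-conditioned sub-Gaussian design, bounded censoring weights, $\gamma$-Hölder coefficients, and a positive $s$-Hölder conditional density with $s\ge1$. The censoring distribution is either root-$n$ estimable or follows a regular Cox model with up to order $p$ covariates. In the second case its error is typically of order $\sqrt{p/n}$, which can far exceed the local standard error. Put
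$$r_n=(p/n)^{\gamma/(2\gamma+1)}.$$
For $2\le p\le n^{1-\eta}$, we show that the minimax rate for one coefficient at a point is
$$n^{-\gamma/(2\gamma+1)}+r_n^{s+1}+r_n^{2\gamma+1},$$
up to a logarithmic factor in the second term and a factor $n^\epsilon$ in the third. We also give a central limit theorem with the usual influence function.

Under the smoothness assumed by Xie et al. (2015), namely $\gamma=2$ and $s=1$, and with $h\asymp n^{-1/5}$, normality holds for $p=o(n^{1/2})$. By comparison, the conditions $p^{8/3}=o(nh)$ and $p^2=o(nh)$ would allow only $o(n^{3/10})$ and $o(n^{2/5})$. The threshold is thus set by the whole sample size rather than the local one. We reach it by correcting a pilot fit along a sequence of shrinking bandwidths, while smoothing the score more heavily as the bandwidth shrinks.

Several ingredients have precedents. Removing bias with products of independent estimates is a standard device in functional estimation (Robins et al., 2017; Koltchinskii and Li, 2023). The exponent $s/(s+1)$ occurs for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021). Trading one resolution against another goes back to Smolyak (1963), and paired comparisons in the Cox model to Holt and Prentice (1974). Our lower bounds use oscillating perturbations, as in deconvolution (Fan, 1991), and spectral moment matching (Kong and Valiant, 2018; Verzelen and Gassiat, 2018).

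Section 2 describes the model and the estimator. Section 3 gives its asymptotic properties and a variance estimator, and Section 4 gives the minimax results. The technical conditions and all proofs are in the Appendix.

## 2. Varying-coefficient quantile regression

### 2.1. Model specification

Let $T$ be the response, $X\in\mathbb R^p$ the covariates and $U$ a scalar effect modifier. For a fixed $\tau\in(0,1)$, the conditional $\tau$-quantile of $T$ is
$$q=X^\top a(U).\tag{2.1}$$
The censoring time $C$ is independent of $T$ given $(X,U)$. We observe $n$ independent copies of $(V,\Delta,X,U)$, where $V=T\wedge C$ and $\Delta=I(T\le C)$. Both $p$ and the law of the data may depend on $n$. The target is $a(u_0)$ at a fixed point $u_0$.

Let $G(t|X,U)=\Pr(C\ge t|X,U)$, and let $L\le\infty$ be a known horizon above $q$. Put
$$Y=T\wedge L,\qquad \omega=1/G,\qquad w=I(\Delta=1\text{ or }V\ge L)\,\omega(Y,X,U).$$
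Then $E(w|Y,X,U)=1$, and $Y=V\wedge L$ is observed whenever $w\neq0$. We consider two censoring mechanisms.

*Case I.* An estimator $\hat G$ with uniform error $O_p(n^{-1/2})$ is available.

*Case II.* For a known covariate vector $\Xi=\Xi(X,U)$ of dimension $O(p)$, and unknown $\alpha$ and $\Lambda$,
$$G(t|X,U)=\exp\{-\Lambda(t)e^{\alpha^\top\Xi}\},\qquad t\le L.\tag{2.2}$$

Let $\ell=\lceil\gamma\rceil-1$ and $M=\lceil s\rceil$, and write
$$Z=(1,U-u_0,\dots,(U-u_0)^\ell)^\top\otimes X,\qquad \beta_0=\big(a(u_0)^\top,\dots,a^{(\ell)}(u_0)^\top/\ell!\big)^\top.$$
We require that, for some fixed $\eta>0$,
$$n^{\eta}p/n\le h\le n^{-\eta}.\tag{2.3}$$

The sample is divided into $Q$ blocks of equal size, where $Q$ is the number used by the steps below and depends only on $(\gamma,s,\eta)$. We discard fewer than $Q$ observations so that $Q$ divides $n$. The mean over block $I$ is denoted by $\mathbb P_I$.

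Some blocks are designated *preliminary*. *Copies* of a statistic are computed by the same rule from the same preliminary blocks and otherwise disjoint, unused blocks. Copies are therefore independent and identically distributed given the preliminary blocks.

### 2.2. Censoring weights

We need a preliminary weight function $\tilde\omega$ and a nearly unbiased one $\hat\omega$. The corresponding weights are written $\tilde w$ and $\hat w$. In Case I, both functions equal $1/\hat G$, computed from a preliminary block and truncated to $[1,c_0]$, where $c_0$ is the constant in the technical conditions. In Case II, fix an integer $k_0\ge1/(2\eta)$ and proceed as follows.

*Step 1.* Arrange each block in disjoint pairs. For a pair, let $\Xi_{12}=\Xi_1-\Xi_2$ and $y_1=I(V_1<V_2\wedge L,\Delta_1=0)$. Define $y_2$ symmetrically, and put $y=y_1+y_2$ and $\pi(z)=e^z/(1+e^z)$.

On a preliminary block, let $\tilde\alpha$ minimize the mean of $y\log(1+e^{v^\top\Xi_{12}})-y_1v^\top\Xi_{12}$ over $v$. On another, let $\hat\Omega$ be the mean of $y\pi'(\tilde\alpha^\top\Xi_{12})\Xi_{12}\Xi_{12}^\top$. Start from $d=0$. Given copies $d^1,\dots,d^{k_0}$ of the current statistic and an unused block, define the next statistic by
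$$d^+=d^1+\hat\Omega^{-1}\mathbb P_I\Big[\Xi_{12}\Big\{y_1-y\sum_{k=0}^{k_0}\frac{\pi^{(k)}(\tilde\alpha^\top\Xi_{12})}{k!}\prod_{i=1}^k\Xi_{12}^\top d^i\Big\}\Big].\tag{2.4}$$
After $k_0$ rounds, set $\hat z(\xi)=(\tilde\alpha+d)^\top\xi$.

*Step 2.* For an estimated vector function $\hat\varphi(t,\xi)$ and a smooth map $\Phi$, define
$$\Phi[\hat\varphi]=\sum_{k=0}^{k_0}\frac1{k!}\Phi^{(k)}(\tilde\varphi)(\hat\varphi^1-\tilde\varphi,\dots,\hat\varphi^k-\tilde\varphi).\tag{2.5}$$
Here the $\hat\varphi^i$ are copies, and $\tilde\varphi$ is a further copy whose blocks are designated preliminary.

*Step 3.* Let $\Phi_1(z)$, $\Phi_2(x)$ and $\Phi_3(\lambda,z)$ be smooth, compactly supported functions equal to $e^z$, $1/x$ and $\exp(\lambda e^z)$ for $|z|\le c_0$, $e^{-c_0}/c_0\le x\le e^{c_0}$ and $0\le\lambda\le c_0$. Taking each mean over an unused block, set
$$\hat S(t)=\mathbb P_I\{I(V\ge t)\Phi_1[\hat z](\Xi)\},\qquad \hat\Lambda(t)=\mathbb P_I\{I(V<t,\Delta=0)\Phi_2[\hat S](V)\},$$
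and $\hat\omega=\Phi_3[(\hat\Lambda,\hat z)]$. Let $\tilde\omega$ be a preliminary copy of $\hat\omega$, truncated to $[1,c_0]$.

### 2.3. A multiple-bandwidth algorithm

Let $J$ be the least nonnegative integer with $2^Jh\ge(p/n)^{1/(2\gamma+1)}$. For $0\le l\le J$ and a kernel $K$, put
$$h_l=2^{J-l}h,\qquad r=h_0^\gamma,\qquad b_l=2^{l/2}r,$$
$$H_l=\operatorname{diag}(1,h_l,\dots,h_l^\ell)\otimes I_p,\qquad Z_l=H_l^{-1}Z,\qquad K_l=h_l^{-1}K\{(U-u_0)/h_l\}.$$

*Step 1.* On a new preliminary block, let $\tilde\beta$ minimize $\mathbb P_I\{K_0\tilde w\rho_\tau(Y-Z^\top\beta)\}$, where $\rho_\tau(x)=x\{\tau-I(x<0)\}$. This is the criterion of Xie et al. (2015) at bandwidth $h_0$. Put $\tilde q=Z^\top\tilde\beta$ and $\tilde\phi=\tau-I(Y\le\tilde q)$. On another preliminary block, compute
$$\hat B_l=b_l^{-1/2}\,\mathbb P_I\{K_l\tilde w\,I(\tilde q<Y\le\tilde q+b_l^{1/2})Z_lZ_l^\top\}.$$

*Step 2.* For each observation and each $j$, let $\tilde\phi+\sum_{k=1}^Mc_{jk}z^k$ be the polynomial that interpolates $\tau-I(Y\le\tilde q+z)$ at $z=0,b_j,\dots,Mb_j$.

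*Step 3.* Start from the family $D=(D_0,\dots,D_J)=0$. Take copies $D^1,\dots,D^M$ of the current family, a new copy of $\hat\omega$ and an unused block. Write $\Pi_{jk}=\prod_{i=1}^kZ^\top D_j^i$ and $\Pi_{-1,k}=0$. Define the next family by
$$H_lD_l^+=H_lD_l^1+\hat B_l^{-1}\mathbb P_I\Big[K_l\hat wZ_l\Big\{\tilde\phi+\sum_{j=0}^l\sum_{k=1}^Mc_{jk}(\Pi_{jk}-\Pi_{j-1,k})\Big\}\Big].\tag{2.6}$$

*Step 4.* After $R=\lceil1/\{\eta\min(\gamma,1/2)\}\rceil$ rounds, form $\tilde\beta+D_J$. Let $\hat\beta$ be its average over the $Q$ cyclic relabellings of the blocks. The first $p$ coordinates of $\hat\beta$ form $\hat a(u_0)$.

A minimizer or inverse that does not exist is replaced by zero.

The two sequences $h_l$ and $b_l$ move in opposite directions. A narrower window gives a noisier fit and needs a longer interpolation step. In (2.6), the resulting interpolation error multiplies only the increment between successive windows, whose mean is small.

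## 3. Asymptotic properties and variance estimation

### 3.1. Asymptotic results

Let $f$ be the conditional density of $T$ at $q$. Put $\phi=\tau-I(Y\le q)$, $\zeta=q-Z^\top\beta_0$, and
$$B_l=E(K_lfZ_lZ_l^\top),\qquad m_l=B_l^{-1}E(K_lfZ_l\zeta),\qquad A=hE\Big\{\frac{K_J^2\phi^2Z_JZ_J^\top}{G(Y|X,U)}\Big\}.$$
The vector $m_J$ is the usual local polynomial bias, and $\|m_J\|=O(h^\gamma)$. Below, $\theta$ is any deterministic sequence of unit vectors.

**Theorem 1** (*Consistency and linear representation*). *Assume (2.3) and conditions (C1)–(C6) of the Appendix. Then $\|H_J(\hat\beta-\beta_0)\|=O_p\{\sqrt{p/(nh)}+h^\gamma\}$, and*
$$\theta^\top\{H_J(\hat\beta-\beta_0)-m_J\}=\frac1n\sum_{i=1}^n\theta^\top B_J^{-1}(K_Jw\phi Z_J)_i+o_p\{(nh)^{-1/2}+h^\gamma\}+O_p(r_n^{s+1}).$$

**Theorem 2** (*Asymptotic normality*). *Under the assumptions of Theorem 1, $\sigma_n^2=\theta^\top B_J^{-1}AB_J^{-1}\theta$ is bounded away from zero and infinity. If also $nh\,r_n^{2s+2}\to0$, then*
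$$\frac{\sqrt{nh}}{\sigma_n}\Big[\theta^\top\{H_J(\hat\beta-\beta_0)-m_J\}+o_p(h^\gamma)\Big]\xrightarrow{\mathcal L}N(0,1).$$
*For $h\asymp n^{-1/(2\gamma+1)}$ and sufficiently small $\eta$, the growth conditions hold in either of the following cases:*

*(i) $s<2\gamma$ and $p=o(n^{s/(s+1)})$;*

*(ii) $s\ge2\gamma$ and $p\le n^{2\gamma/(2\gamma+1)-\epsilon}$ for some $\epsilon>0$.*

**Remark 1.** For fixed $p$, $\gamma=2$ and $L=\infty$, the linear term is the weighted score underlying the covariate-dependent case of Theorem 2 in Xie et al. (2015). Under their continuity conditions, the first block of $m_J$ is $\frac12h^2a''(u_0)\int v^2K(v)dv+o(h^2)$, which is their bias. We keep $\phi^2$ inside the expectation defining $A$. It can be replaced by $\tau(1-\tau)$, as in their formula, when $\tau=1/2$ or there is no censoring, but not in general.

### 3.2. Variance estimation

In any one of the $Q$ runs, let $I$ be the block used in the last application of (2.6), and put
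$$\hat\sigma^2=h\,\mathbb P_I\{(K_J\tilde w\tilde\phi\,\theta^\top\hat B_J^{-1}Z_J)^2\}.$$
The proof of Theorem 2 shows that $\hat\sigma/\sigma_n\to1$ in probability. Suppose the conditions of Theorem 2 hold and $nh^{2\gamma+1}\to0$. Taking $\theta$ to be the $j$th coordinate vector, the normal interval centred at $\hat a_j(u_0)$ with standard error $\hat\sigma/\sqrt{nh}$ then has asymptotically correct coverage.

## 4. Minimax rates

Fix a finite $L$ and a constant $c_0$ that is sufficiently large in terms of $(\tau,\gamma,s)$. Let $\mathcal P_n$ consist of the laws satisfying (C2)–(C6) in Case II, with $X_1=1$ and $\Xi=(X_2,\dots,X_p)^\top$.

**Theorem 3.** *Let $2\le p\le n^{1-\eta_0}$ for some $\eta_0>0$. For every $\epsilon>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check a}\ \sup_{\mathcal P_n}\ \Pr\Big[|\check a-a_2(u_0)|\ge c\Big\{n^{-\gamma/(2\gamma+1)}+\Big(\frac{r_n}{\sqrt{\log n}}\Big)^{s+1}+n^{-\epsilon}r_n^{2\gamma+1}\Big\}\Big]\ge\frac14,$$
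*where the infimum is over all estimators. The bound remains true if $G$ is known and every $T_i$ is observed.*

**Theorem 4.** *Let $2\le p\le n^{1-\eta_0}$ and $\epsilon>0$. With a kernel satisfying (C1) and suitable $h$ and $\eta$, uniformly over $\mathcal P_n$,*
$$\hat a_2(u_0)-a_2(u_0)=O_p\{n^{-\gamma/(2\gamma+1)}+r_n^{s+1}+n^\epsilon r_n^{2\gamma+1}\}.$$
*If $s<2\gamma$, the last term can be omitted.*

**Remark 2.** For $p\asymp n^\kappa$ with $0<\kappa<1$, the minimax exponent over $\mathcal P_n$ is therefore exactly
$$\frac{\gamma}{2\gamma+1}\min\big[1,\ (1-\kappa)\{1+\min(s,2\gamma)\}\big].$$
The unknown Cox model does not change this exponent. Within the range of Theorem 3, no estimator attains the fixed-dimensional rate if $p\gg n^{s/(s+1)}(\log n)^{1+1/(2\gamma)}$ or $p\ge n^{2\gamma/(2\gamma+1)+\epsilon}$.

**Remark 3.** We do not close the logarithmic and $n^\epsilon$ gaps. The third lower bound uses a conditional law of $X$ that changes abruptly with $U$, and it affects the exponent only when $s>2\gamma$. The estimator uses $\gamma$, $s$ and $c_0$, and $Q$ can be large. We make no claim about its finite sample performance.

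## Appendix

Let $c_0\ge2$ be independent of $n$, and put $\mathcal U=[u_0-1/c_0,u_0+1/c_0]$. Norms are Euclidean or operator norms unless otherwise indicated.

**(C1)** $K$ is a fixed, bounded, symmetric density supported on $[-1,1]$.

**(C2)** $a$ has $\ell$ derivatives on $\mathcal U$, and $\|a^{(\ell)}(u)-a^{(\ell)}(u')\|\le c_0|u-u'|^{\gamma-\ell}$ there.

**(C3)** On $\mathcal U$, the density of $U$ lies in $[1/c_0,c_0]$. For $u\in\mathcal U$ and unit vectors $v$,
$$E\{(v^\top X)^2|U=u\}\ge1/c_0,\qquad E[\exp\{(v^\top X)^2/c_0^2\}|U=u]\le2.$$

**(C4)** For $U\in\mathcal U$, the conditional distribution function $F$ of $T$ given $(X,U)$ satisfies $F(q)=\tau$. On $[q-1/c_0,q+1/c_0]$, it has $M$ derivatives bounded by $c_0$, $F'\ge1/c_0$, and $F^{(M)}$ is Hölder of order $s+1-M$ with constant $c_0$. Here $s\ge1$.

**(C5)** $T$ and $C$ are independent given $(X,U)$. For $U\in\mathcal U$, almost surely $q+2/c_0\le L$ and $G(Y|X,U)\ge1/c_0$.

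**(C6)** Either Case I holds, or Case II holds with the following properties:

- $L$ is finite, $\Lambda$ is continuous and $1/c_0\le\Lambda(L)\le c_0$.
- $\dim\Xi\le c_0p$, $\operatorname{Cov}(\Xi)\succeq I/c_0$, and $\Xi$ satisfies the exponential bound in (C3) for every $u$.
- Almost surely, $|\alpha^\top\Xi|\le c_0$ and $\Pr(V\ge L|X,U)\ge1/c_0$.

**Remark 4.** The conditional density need not be smooth in $(X,U)$, and the law of $X$ need not be smooth in $U$.

We write $P$ for expectation over a new observation, and put
$$|g|_{k,l}=\{P(K_l|g|^k)\}^{1/k},\qquad \|\delta\|_l=\|H_l\delta\|,\qquad b=b_J.$$
Implied constants do not depend on $n$, $j$ or $l$. By (2.3),
$$b_l\ge\sqrt{p/(nh_l)},\quad b\lesssim\sqrt{p/(nh)}+h^\gamma,\quad b^{R/2}\lesssim n^{-1/2},\quad h_0\to0,\quad J\lesssim\log n.\tag{A.1}$$
Also $\|\delta\|_l\le\|\delta\|_j$ for $j\le l$. Conditions (C1)–(C3) and Hölder's inequality give, for every fixed $k$,
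$$|Z^\top\delta|_{k,l}\lesssim\|\delta\|_l,\qquad|\zeta|_{k,l}\lesssim h_l^\gamma,\qquad\|P(K_lZ_lg)\|\lesssim|g|_{3/2,l}.\tag{A.2}$$
The moment matrix of $K$ is positive definite. Hence $P(K_lZ_lZ_l^\top)$ and $B_l$ have eigenvalues bounded away from zero and infinity.

Once a preliminary quantity has been bounded in probability, we condition on its blocks and work on an event, of probability arbitrarily close to one, on which the bound holds with a fixed constant. Thereafter $E$, Var and Cov are conditional. Conditional bounds $O(\cdot)$ and $o(\cdot)$ become unconditional bounds $O_p(\cdot)$ and $o_p(\cdot)$. The standard inequalities used below can be found in Boucheron et al. (2013).

**Lemma A.1.** *Let $0\le\kappa\lesssim1/h_*$ be a random weight, where $p\le nh_*$. Let $W$ have dimension $O(p)$, with $P(\kappa|\theta^\top W|^k)\le(c\sqrt k)^k$ for all unit $\theta$ and integers $k\ge1$.*

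*(i) If $g$ is bounded, then $E\|(\mathbb P_I-P)\kappa gWW^\top\|\lesssim\sqrt{p/(nh_*)}$.*

*(ii) Let $\lambda$ be a random convex function with bounded Lipschitz constant, and let $\sqrt{p/(nh_*)}\le r_*\to0$. Suppose that, for positive constants $c_1,c_2$ and all $v$,*
$$P[\kappa\{\lambda(v^\top W)-\lambda(0)\}]\ge c_1\|v\|^2-c_2(r_*^2+\|v\|^3).$$
*Then minimizers of $\mathbb P_I\{\kappa\lambda(v^\top W)\}$ exist with probability tending to one and have norm $O_p(r_*)$.*

*(iii) Let $A_1,\dots,A_k$ be independent vectors with $E\|A_i\|^2\le x^2$ and $\|\operatorname{Cov}A_i\|\le y^2$. For a $k$-linear form $\Psi$, $\operatorname{Var}\Psi(A_1,\dots,A_k)\le k\|\Psi\|^2x^{2k-2}y^2$.*

**Proof.** (i) The $k$th absolute moment of $\kappa g(\theta^\top W)^2$ is at most $k!\,c_3^kh_*^{1-k}$. Bernstein's inequality and a $1/4$-net of the sphere bound the norm by a multiple of $\{(p+x)/(nh_*)\}^{1/2}+(p+x)/(nh_*)$, except with probability $2e^{-x}$. Integrate over $x$.

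(ii) By symmetrization and contraction, the expected supremum of the centred criterion increment over $\|v\|\le t$ is $O[t\{P\|\kappa W\|^2/n\}^{1/2}]=O(tr_*)$. For large fixed $x$ and large $n$, the criterion therefore exceeds its value at zero throughout the sphere $\|v\|=xr_*$, with probability $1-O(1/x)$. Convexity completes the argument.

(iii) The Efron–Stein inequality bounds the variance by the sum over $i$ of the expected variances in $A_i$ given the other arguments. Each is at most $\|\Psi\|^2x^{2k-2}y^2$. □

**Lemma A.2.** *We have $\max_l|\tilde w-w|_{8,l}=O_p(\sqrt{p/n})$. Let $\bar w$ be the weight formed with $E\hat\omega$. Then, for any function $g$ of an observation,*
$$|\bar w-w|_{2,l}\lesssim n^{-1/2},\qquad E|\hat w-w|_{8,l}^2\lesssim p/n,\qquad\operatorname{Var}P(K_lg\hat w)\lesssim|g|_{2,l}^2/n.\tag{A.3}$$

**Proof.** In Case I, $\hat\omega$ is fixed by the conditioning, and the claims are immediate.

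In Case II, put $\varepsilon=\sqrt{p/n}\le n^{-\eta}$, so that $\varepsilon^{k_0+1}\le n^{-1/2}$. Let $\mathcal M$ be the set of laws of $(t,\xi)$ such that $t\le L$, $|\alpha^\top\xi|\le c_0$, and $\xi$ satisfies the exponential bound in (C3). Write $\|\varphi\|_{(k)}=\sup_{\mu\in\mathcal M}\|\varphi\|_{L_k(\mu)}$. Call $\hat\varphi$ *accurate* for $\varphi$ if, for all $k\ge1$ and $k'>1$,
$$\|E\hat\varphi-\varphi\|_{(k)}\lesssim n^{-1/2},\qquad E\|\hat\varphi-\varphi\|_{(k)}^2\lesssim\varepsilon^2,\qquad\operatorname{Var}\int g\hat\varphi\,d\mu\lesssim\frac{\|g\|_{L_{k'}(\mu)}^2}{n},\tag{A.4}$$
uniformly in $g$ and $\mu\in\mathcal M$. For vectors this is understood coordinatewise. We establish three facts.

*(a) $\hat z$ is accurate for $\alpha^\top\xi$.* Conditionally on the covariates of a pair,
$$Ey_i=e^{\alpha^\top\Xi_i}\int_{-\infty}^L\Pr(V_1\ge t)\Pr(V_2\ge t)\,d\Lambda(t).$$
Thus, conditionally, $Ey_1=\pi(\alpha^\top\Xi_{12})Ey$ and $Ey\gtrsim1$. The excess conditional logistic risk at $\alpha^\top\Xi_{12}+x$ is at least a multiple of $\min(x^2,|x|)\ge x^2-|x|^3$. Also $P(\Xi_{12}\Xi_{12}^\top)=2\operatorname{Cov}\Xi$. Lemma A.1 with $\kappa=h_*=1$ gives
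$$\|\tilde\alpha-\alpha\|+\|\hat\Omega-\Omega\|=O_p(\varepsilon),$$
where $\Omega=P\{y\pi'(\alpha^\top\Xi_{12})\Xi_{12}\Xi_{12}^\top\}$ has a bounded inverse.

Let $d_*=\alpha-\tilde\alpha$. Taking expectations in (2.4) replaces every copy by $Ed$. Taylor's theorem then gives, by induction,
$$\|Ed^+-d_*\|\lesssim\varepsilon\|Ed-d_*\|+\varepsilon^{k_0+1}.$$
So the final bias is $O(n^{-1/2})$.

Suppose $\|\operatorname{Cov}d\|\lesssim1/n$, so that $E\|d\|^2\lesssim\varepsilon^2$. Given the copies, a unit projection of $d^+$ has a variance whose expectation is $O(1/n)$. Its conditional mean is a sum of multilinear forms of bounded norm. Lemma A.1(iii) gives $\|\operatorname{Cov}d^+\|\lesssim1/n$. Now (A.4) follows from $\|v^\top\xi\|_{(k)}\lesssim\|v\|$ and $\|\int g\xi\,d\mu\|\lesssim\|g\|_{L_{k'}(\mu)}$.

*(b) If $\hat\varphi$ is accurate for $\varphi$ and $\Phi$ is smooth with compact support, then $\Phi[\hat\varphi]$ is accurate for $\Phi(\varphi)$.* By Markov's inequality, with summable exceptional probabilities, we may assume $\|\tilde\varphi-\varphi\|_{(k)}\lesssim\varepsilon$ for every $k$.

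The mean of (2.5) is the Taylor polynomial at $\tilde\varphi$, evaluated at $E\hat\varphi$. Its error is $O(|E\hat\varphi-\tilde\varphi|^{k_0+1}+|E\hat\varphi-\varphi|)$, which proves the first bound. The second follows from Hölder's inequality and independence.

For the third, apply Efron–Stein to each term. When one copy varies, use (A.4) with an exponent in $(1,k')$, absorbing the other factors into $g$. Hölder's inequality bounds the conditional variance by a multiple of $n^{-1}\|g\|^2_{L_{k'}(\mu)}$ times a product of independent squared norms, each with bounded mean.

*(c) Averaging preserves accuracy.* Let $\hat\varphi$ be accurate for a bounded $\varphi$, and let $\iota_t$ be $I(V\ge t)$ or $I(V<t,\Delta=0)$. We claim that $\mathbb P_I\{\iota_t\hat\varphi(V\wedge L,\Xi)\}$ is accurate for $P\{\iota_t\varphi(V\wedge L,\Xi)\}$.

The bias is at most $\|E\hat\varphi-\varphi\|_{(1)}$. Given $\hat\varphi$, symmetrization and Doob's inequality for partial sums ordered by $V$ give
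$$E\sup_t|(\mathbb P_I-P)\iota_t\hat\varphi|^2\lesssim\|\hat\varphi\|_{(2)}^2/n,$$
and the second bound follows. Finally, integration against $g\,d\mu$ produces $\mathbb P_I(g_1\hat\varphi)$, where $|g_1|\le\|g\|_{L_1(\mu)}$. Its expected conditional variance is $O(\|g\|^2_{L_1(\mu)}/n)$. By (A.4), so is the variance of its conditional mean.

Now put $S(t)=P\{I(V\ge t)e^{\alpha^\top\Xi}\}$. Model (2.2) gives $\Lambda(t)=P\{I(V<t,\Delta=0)/S(V)\}$. By (a)–(c), $\hat S$, $\hat\Lambda$ and $\hat\omega$ are successively accurate for $S$, $\Lambda$ and $\omega$. The law of $(Y,\Xi)$ weighted by $K_l/PK_l$ belongs to $\mathcal M$, and truncation can only reduce the error of $\tilde w$. The lemma follows. □

Write $\delta_*=\beta_0-\tilde\beta$ and $e=q-\tilde q=Z^\top\delta_*+\zeta$. Let $\mathcal E=\{|e|\le1/(2c_0)\}$.

**Lemma A.3.** *$\|\delta_*\|_0=O_p(r)$ and $\max_l\|\hat B_l-B_l\|=O_p(b^{1/2})$.*

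**Proof.** By (C4) and (C5), the function
$$\Psi(x)=E\{\rho_\tau(Y-q-x)-\rho_\tau(Y-q)|X,U\}$$
satisfies $x^2-|x|^3\lesssim\Psi(x)\lesssim x^2$. With the true weights, the population criterion at $\beta_0+H_0^{-1}v$ minus its value at $\beta_0$ is $P[K_0\{\Psi(v^\top Z_0-\zeta)-\Psi(-\zeta)\}]$. Using $\tilde w$ changes this by $O(r\|v\|)$. Lemma A.1(ii) applies and proves the first claim. Consequently, for every fixed $k$,
$$|e|_{k,l}\lesssim r,\qquad P\{K_lI(\mathcal E^c)\}\lesssim r^k.\tag{A.5}$$

Put $t=b_l^{1/2}$. On $\mathcal E$, we have $t^{-1}\{F(\tilde q+t)-F(\tilde q)\}=f+O(t+|e|)$. The event $\mathcal E^c$ and the replacement of $w$ by $\tilde w$ each contribute $O(r/t)=O(t)$ to $\|E\hat B_l-B_l\|$. By Lemma A.1(i), $E\|\hat B_l-E\hat B_l\|\lesssim b_l/t=t$. Summing the geometric series in $l$ proves the second claim. □

**Lemma A.4.** *Let $g_k=-F^{(k)}(\tilde q)/k!$ on $\mathcal E$ and $g_k=0$ elsewhere, and let $\bar c_{jk}=E(c_{jk}|X,U)$. Then*
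$$|\bar c_{jk}-g_k|_{2,l}\lesssim b_j^{s+1-k},\qquad\Big|E(\tilde\phi|X,U)+\sum_{k=1}^Mg_ke^k\Big|_{2,l}\lesssim r^{s+1},\qquad|g_1+f|_{2,l}\lesssim r,$$
$$|c_{jk}|\lesssim b_j^{-k},\qquad|c_{jk}|_{4,l}\lesssim b_j^{1/4-k},\qquad|\tilde\phi-\phi|_{4,l}\lesssim r^{1/4}.$$

**Proof.** Let $(v_{ki})$ be the inverse of the matrix $(i^k)_{1\le i,k\le M}$. Then
$$c_{jk}=-b_j^{-k}\sum_{i=1}^Mv_{ki}I(\tilde q<Y\le\tilde q+ib_j).$$
On $\mathcal E$, for $|z|\le1/(2c_0)$,
$$F(\tilde q+z)-F(\tilde q)=-\sum_{k=1}^Mg_kz^k+O(|z|^{s+1}).$$
Taking $z=ib_j$ gives the first bound, and taking $z=e$ gives the second. The third holds because $F'$ is Lipschitz. The last three follow from the formula for $c_{jk}$ and the boundedness of $F'$. In each case (A.5) controls the contribution of $\mathcal E^c$. □

**Lemma A.5.** *At every round, $\|ED_l\|_l\lesssim r$. After $R$ rounds,*
$$\|H_J(ED_J-\delta_*)-m_J\|=o(h^\gamma)+O(r_n^{s+1}+n^{-1/2}).$$

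**Proof.** Put $\delta_l=ED_l$, $z_l=Z^\top\delta_l$ and $\varepsilon_l=\|\delta_l-\delta_*\|_l$, with $z_{-1}=0$ and $\varepsilon_{-1}=\|\delta_*\|_0$. Suppose that $\varepsilon_l\lesssim r$ for all $l$, as is true initially.

Taking expectations in (2.6) replaces $\Pi_{jk}$ by $z_j^k$ and $\hat w$ by $\bar w$. The expression in braces then has $|\cdot|_{6,l}$ norm $O\{1+\sum_{j,k}(r/b_j)^k\}=O(1)$. By (A.2) and (A.3), replacing $\bar w$ by $w$ costs $O(n^{-1/2})$. After that the weight integrates to one.

The conditional mean of the expression in braces, given $(X,U)$, is
$$\Big\{E(\tilde\phi|X,U)+\sum_kg_ke^k\Big\}+\sum_kg_k(z_l^k-e^k)+\sum_{j\le l}\sum_k(\bar c_{jk}-g_k)(z_j^k-z_{j-1}^k).$$
We bound the three parts in $|\cdot|_{3/2,l}$ using Lemma A.4. The first is $O(r^{s+1})$. Since $z_l-e=Z^\top(\delta_l-\delta_*)-\zeta$, the second equals $-f(z_l-e)+O\{r(\varepsilon_l+h_l^\gamma)\}$. In the third, $|z_j^k-z_{j-1}^k|_{6,l}\lesssim r^{k-1}(\varepsilon_j+\varepsilon_{j-1})$ and $r\le b_j$. That part is therefore $O(r^{s+1}+\sum_{j\le l}b_j^s\varepsilon_j)$.

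By Lemma A.3, $\|I-\hat B_l^{-1}B_l\|\lesssim b^{1/2}$. Hence
$$\|H_l(\delta_l^+-\delta_*)-m_l\|\lesssim b^{1/2}(\varepsilon_l+h_l^\gamma)+\sum_{j\le l}b_j^s\varepsilon_j+r^{s+1}+n^{-1/2}.\tag{A.6}$$
Let $\Sigma=\sum_{j=0}^Jb_j^sh_j^\gamma+n^{-1/2}$, so that $r^{s+1}\le\Sigma\lesssim r$. We have $\|m_l\|\lesssim h_l^\gamma$ and $\sum_jb_j^s\lesssim b$. Induction using (A.6) shows that, after $i\le R$ rounds,
$$\varepsilon_l\lesssim h_l^\gamma+\Sigma+b^{i/2}r\lesssim r.$$
In the last round, (A.6) and (A.1) bound the required norm by $O(b^{1/2}h^\gamma+\Sigma)$.

Finally, $b_j^sh_j^\gamma=r^{s+1}2^{j(s/2-\gamma)}$. If $s<2\gamma$, the sum of these terms is $O(r^{s+1})=O(r_n^{s+1})+o(h^\gamma)$. Otherwise it is at most $(J+1)b^sh^\gamma=o(h^\gamma)$. □

**Lemma A.6.** *At every round, $\|\operatorname{Cov}(H_lD_l)\|\lesssim(nh_l)^{-1}$, and*
$$\big\|\operatorname{Cov}\{H_lD_l^+-B_l^{-1}\mathbb P_I(K_lw\phi Z_l)\}\big\|\lesssim\frac{b^{1/2}+h_0}{nh_l}.\tag{A.7}$$

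**Proof.** The first bound holds initially, and (A.7) implies it for the next round. It suffices to deduce (A.7) from it. By Lemma A.5 and (A.1), we may use $E\|D_j\|_j^2\lesssim r^2+p/(nh_j)\lesssim b_j^2$.

Fix a unit vector $\theta$ and put $v=\hat B_l^{-1}\theta$. Let $c'_{jk}=c_{jk}-c_{j+1,k}$ for $j<l$, and $c'_{lk}=c_{lk}$. Summation by parts gives
$$\theta^\top H_lD_l^+=\theta^\top H_lD_l^1+\mathbb P_I(K_l\hat w\tilde\phi\,v^\top Z_l)+\sum_{j\le l}\sum_kW_{jk},\qquad W_{jk}=\mathbb P_I(K_l\hat w\,v^\top Z_l\,c'_{jk}\Pi_{jk}).$$

Subtract $\theta^\top B_l^{-1}\mathbb P_I(K_lw\phi Z_l)$ from the second term. By Lemmas A.2–A.4 and $K_l^2\lesssim K_l/h_l$, the difference has expected variance $O\{(p/n+r^{1/2}+b)/(nh_l)\}$ given $\hat\omega$. Its conditional mean has variance $O(1/n)$ by (A.3). Both are within the bound (A.7).

Next condition on $D^1,\dots,D^M$. The block $I$ and the weight $\hat\omega$ together give $W_{jk}$ an expected conditional variance of order at most
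$$\Big(\frac1{nh_l}+\frac1n\Big)|c'_{jk}|_{4,l}^2\prod_{i=1}^kE\|D_j^i\|_j^2\lesssim\frac{b_j^{1/2}}{nh_l}.$$
The conditional mean of $W_{jk}$ is a $k$-linear form in $H_jD_j^1,\dots,H_jD_j^k$. Its norm is of order at most
$$|E(c'_{jk}|X,U)|_{2,l}+n^{-1/2}b_j^{-k}.$$
If $(j,k)\ne(l,1)$, then $b_j^{k-1}|E(c'_{jk}|X,U)|_{2,l}\lesssim b_j$. For $j<l$ this holds because $g_k$ cancels, and for $j=l$ it holds because $g_k$ is bounded and $k\ge2$. Also $n^{-1/2}/b_j\le h_j^{1/2}$. By Lemma A.1(iii) and $h_j\ge h_l$, the conditional mean has standard deviation $O\{(b_j+h_j^{1/2})/\sqrt{nh_l}\}$.

For $(j,k)=(l,1)$, combine the conditional mean with $\theta^\top H_lD_l^1$. The result is $\theta^\top(I-\hat B_l^{-1}B_l)H_lD_l^1$ plus a linear form in $H_lD_l^1$ of norm $O(b_l+h_l^{1/2})$. Its standard deviation is $O\{(b^{1/2}+h_l^{1/2})/\sqrt{nh_l}\}$.

Adding the standard deviations, which form geometric series in $j$, proves (A.7). □

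**Proof of Theorem 1.** In each run, $\tilde\beta+D_J-\beta_0=D_J-\delta_*$. We have shown that $E\|D_J\|_J^2\lesssim b^2$ and $\|\delta_*\|_J\lesssim b$, which gives the norm bound. The score $K_Jw\phi Z_J$ has mean zero. Lemmas A.5 and A.6, with Chebyshev's inequality, therefore give the stated expansion with the score averaged over the last block. Each block is last in exactly one of the $Q$ runs, so averaging proves the theorem. □

**Proof of Theorem 2.** We have $E(\phi^2|X,U)=\tau(1-\tau)$ and $1\le1/G(Y|X,U)\le c_0$. By (C1) and (C3), $A$ has eigenvalues bounded away from zero and infinity, and so $\sigma_n\asymp1$. The summands in Theorem 1 have variance $\sigma_n^2/h$ and fourth moment $O(h^{-3})$. Since $nh\to\infty$, Lyapunov's theorem applies.

For $h\asymp n^{-1/(2\gamma+1)}$,
$$nh\,r_n^{2s+2}\asymp(p^{s+1}/n^s)^{2\gamma/(2\gamma+1)}.$$
Moreover, $s/(s+1)<2\gamma/(2\gamma+1)$ exactly when $s<2\gamma$. These facts verify both growth conditions in (i) and (ii).

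Finally, Lemmas A.2–A.4 give $E\hat\sigma^2=\sigma_n^2+o(1)$. Boundedness of $\tilde w\tilde\phi$ gives $\operatorname{Var}\hat\sigma^2\lesssim1/(nh)$. □

**Proof of Theorem 3.** It suffices to treat each of the three terms along the values of $n$ for which it is the largest. For each term, we construct two priors whose values of $a_2(u_0)$ differ by a multiple of that term. The two mixture laws of the uncensored sample will be within $1/2$ in total variation, so the usual reduction to testing gives the claim. Notation introduced in each part is local to it.

Let $\Phi$ and $\varphi$ now denote the standard normal distribution function and density, and put $z=\Phi^{-1}(\tau)$. After a shift of $T$, assume $L=z+2$. Let $C$ be independent of everything else, with a fixed continuous law satisfying $G(L)=e^{-1}$. Let $U$ be uniform on $[u_0-1/2,u_0+1/2]$, and write $X=(1,X_2,W^\top)^\top$. Fix a smooth $\chi$ with values in $[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\chi_h=\chi\{(U-u_0)/h\}$.

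In each construction, $q-z$ has conditional sub-Gaussian norm $O(n^{-c})$ given $U$, for some $c>0$. At the end we condition the law of $X$ given $U$ on $|q-z|\le1$. This changes the sample laws by $o(1)$ in total variation and preserves the design conditions for large $c_0$. It also ensures (C5) and $\Pr(V\ge L|X,U)\ge1/c_0$. We may therefore compute with the untruncated laws.

*First term.* Let $X_2$ be a random sign, and let $W$ and $\varepsilon$ be standard normal, all independent of each other and of $U$. With $h=n^{-1/(2\gamma+1)}$, compare $T=\varepsilon$ and $T=\frac12h^\gamma\chi_hX_2+\varepsilon$. The Kullback–Leibler divergence between the sample laws is at most $1/4$, and Pinsker's inequality applies.

*Second term.* Here $p\ge\sqrt n$. Keep the same design, and put $h=(p/n)^{1/(2\gamma+1)}$, $p'=p-2$ and $v=1/(9nh)$. Under both priors, let
$$T=\chi_hW^\top\vartheta+\varepsilon,\qquad\vartheta\sim N(0,vI_{p'}).$$
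The event $\|\vartheta\|\le r_n=h^\gamma$ has probability tending to one, so the priors may be restricted to it after the calculation. Let $\nu$ be the smallest positive number with $\nu^2vp'\ge12\log n$ and $\nu z\in2\pi\mathbb Z$. Then $\nu\asymp\sqrt{\log n}/r_n$.

Under the first prior, $\varepsilon$ has density $\varphi$. Under the second, its conditional density is $\varphi(x)(1+\kappa\sin\nu x)$, where
$$t=\tfrac12\nu^{-s-1}\chi_{h/2}X_2,\qquad\kappa=\frac{\tau-\Phi(z+t)}{\int_{-\infty}^{z+t}\varphi(x)\sin\nu x\,dx}.$$
Two integrations by parts show that the denominator is $-\nu^{-1}\varphi(z)\{1+o(1)\}$. Hence $|\kappa|\le\nu^{-s}$ for large $n$. The perturbation is odd, so this is a density, and its $\tau$-quantile is exactly $z+t$. The bound on $\kappa$ gives (C4), and $\nu^{-s-1}\le h^\gamma$ gives (C2). The two values of $a_2(u_0)$ differ by $\nu^{-s-1}/2$.

Let $N$ count the $U_i$ within $h$ of $u_0$, and let $\mathbf W$ have rows $\chi_{h,i}W_i^\top$. An $N\times p'$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{p'}+x$, except with probability $e^{-x^2/2}$. Since $p=o(nh)$, the event
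$$\mathcal A=\{N\le3nh,\ v\|\mathbf W\|^2\le1\}$$
has probability tending to one.

Condition on the covariates. The likelihood ratio of the two mixtures is
$$\mathcal R=E_0\Big\{\prod_i(1+\kappa_i\sin\nu\varepsilon_i)\,\Big|\,T_1,\dots,T_n\Big\}.$$
Let $\varepsilon$ and $\varepsilon'$ be independent posterior draws of the error vector. Then
$$E_0\mathcal R^2=E\prod_i(1+\kappa_i\sin\nu\varepsilon_i)(1+\kappa_i\sin\nu\varepsilon_i').$$
The pair is jointly Gaussian, with standard marginals and cross-covariance $\Gamma=(I+v\mathbf W\mathbf W^\top)^{-1}$. On $\mathcal A$, we have $\Gamma\succeq I/2$ and $I-\Gamma\succeq v\mathbf W\mathbf W^\top/2$. Thus, for all vectors $k,k'$,
$$\operatorname{Var}(k^\top\varepsilon-k'^\top\varepsilon')\ge(k-k')^\top\Gamma(k-k')+k^\top(I-\Gamma)k\ge\tfrac12\|k-k'\|^2+\tfrac v2\|\mathbf W^\top k\|^2.$$

Expand the sines in complex exponentials. The indices $k,k'$ have entries in $\{0,\pm1\}$ and are supported on the observations with $|U_i-u_0|\le h/2$. Sum over $k'$ coordinatewise. A coordinate with $k_i=0$ contributes at most $1+e^{-\nu^2/4}$, and one with $k_i\ne0$ contributes at most $\nu^{-s}$ for large $n$. Writing $|k|$ for the number of nonzero entries, we obtain on $\mathcal A$
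$$E_0\mathcal R^2\le(1+e^{-\nu^2/4})^n\sum_k(\nu^{-2s}/2)^{|k|}\exp(-\nu^2v\|\mathbf W^\top k\|^2/4).$$
The prefactor tends to one. Given the $U_i$, we have $\mathbf W^\top k\sim N(0,|k|I)$, so the sum has expectation at most
$$\sum_{j=0}^N\binom Nj\nu^{-2sj}(1+\nu^2vj/2)^{-p'/2}.$$
If $\nu^2vj\le1$, the last factor is at most $e^{-p'\nu^2vj/6}\le n^{-2j}$. These terms sum to $1+o(1)$. The other terms sum to at most $(3/2)^{-p'/2}\exp(N\nu^{-2s})$. This tends to zero, because $s\ge1$ and $N\le3nh$ imply $N\nu^{-2s}\le p'/(36\log n)$.

Therefore $E\{I(\mathcal A)E_0(\mathcal R-1)^2\}\to0$, and the total variation distance tends to zero.

*Third term.* Put $h=n^{-\epsilon/\gamma}p/n$, so that $h^\gamma=n^{-\epsilon}r_n^{2\gamma+1}$. When this term is the largest, $nh\to\infty$. Fix an integer $k_1>2\gamma/\epsilon$ and distinct $\lambda_1,\dots,\lambda_{k_1}\in[1,2]$. Partial fractions provide real numbers $e_k$ such that
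$$\sum_{k=1}^{k_1}\frac{e_kx}{1-2\lambda_kx}=\prod_{k=1}^{k_1}\Big(\frac1{1-2\lambda_kx}-1\Big).\tag{A.8}$$
Letting $x\to\infty$ gives $|\sum_ke_k/\lambda_k|=2$. Put $t_0=1/(k_1\max_k|e_k|)$, and for $0\le t\le t_0$ let $\mu_k=1/k_1+te_k\in[0,2/k_1]$.

For $|U-u_0|>h$, take $(X_2,W,T)$ standard normal. For $|U-u_0|\le h$, use independent standard normal variables $S$, $\xi$ and $\varepsilon$ to set
$$X_2=S+\xi,\qquad T=h^\gamma\chi_hS+\varepsilon,\qquad W=OW^\circ.$$
To form $W^\circ$, take $k_1$ groups of $d+1=\lfloor(p-2)/k_1\rfloor$ independent coordinates, with law $N(0,\lambda_k)$ in group $k$. Add $\sqrt{\mu_k}S$ to the first coordinate of group $k$. Any remaining coordinates are standard normal. The orthogonal matrix $O$ is common to all observations and has the Haar prior.

Inside the window, $S$ given $X$ is normal with variance $v_t=(2+\sum_k\mu_k/\lambda_k)^{-1}\in[1/4,1/2]$. Its mean is linear in $X$, with a bounded coefficient vector whose $X_2$ entry is $v_t$. Thus (2.1) holds, with intercept $z(1+v_th^{2\gamma}\chi_h^2)^{1/2}$ and $a_2(u_0)=v_th^\gamma$. The conditional covariance of $(X_2,W)$ lies between $I$ and $5I$. Conditions (C2)–(C4) follow, and $|v_{t_0}-v_0|\ge t_0/8$.

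It remains to compare $t=0$ with $t=t_0$. Condition on the $U_i$, and let $N$ of them fall in the window. Reveal the corresponding vector $\mathbf S\in\mathbb R^N$, and let $\mathcal G=(W_i^\top W_j)$ be the $N\times N$ Gram matrix. By rotation invariance, the law of the data given $(\mathbf S,\mathcal G)$ does not depend on $t$.

For real symmetric $\Theta$, let $\psi_t=E_t\{e^{\mathrm i\operatorname{tr}(\Theta\mathcal G)}|\mathbf S\}$. Gaussian integration gives
$$\psi_t=\psi_0\exp\Big\{t\sum_ke_k\,\mathbf S^\top\mathrm i\Theta(I-2\mathrm i\lambda_k\Theta)^{-1}\mathbf S\Big\}.$$
Write the $d$ pure-noise columns of group $k$ as $\sqrt{\lambda_k}g_{kj}$, with $g_{kj}\sim N(0,I_N)$. Put $Q_k=d^{-1}\sum_jg_{kj}g_{kj}^\top-I$. For $g\sim N(0,I_N)$,
$$E(gg^\top e^{\mathrm i\lambda g^\top\Theta g})=(I-2\mathrm i\lambda\Theta)^{-1}Ee^{\mathrm i\lambda g^\top\Theta g}.$$
The columns are independent given $\mathbf S$. Applying (A.8) at $x=\mathrm i\Theta$ therefore yields
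$$\frac{d\psi_t}{dt}=E_t\{e^{\mathrm i\operatorname{tr}(\Theta\mathcal G)}\,\mathbf S^\top Q_1\cdots Q_{k_1}\mathbf S\mid\mathbf S\}.$$
Integrate in $t$ and use uniqueness of Fourier transforms of finite signed measures. The conditional total variation distance between the two laws of $\mathcal G$ is at most
$$t_0\,E\{|\mathbf S^\top Q_1\cdots Q_{k_1}\mathbf S|\mid\mathbf S\}\le t_0\|\mathbf S\|^2\{(N+1)/d\}^{k_1/2},$$
because the $Q_k$ are independent and $EQ_k^2=(N+1)I/d$. With probability tending to one, $N\le3nh$. On that event, the average of the bound over $\mathbf S$ is $O(n^{1-k_1\epsilon/(2\gamma)})=o(1)$. □

**Proof of Theorem 4.** Take $\eta\le\min\{\eta_0/2,\,1/(2\gamma+1),\,\epsilon/\gamma\}$ and $h=\max\{n^{-1/(2\gamma+1)},\,n^{\eta-1}p\}$. Then (2.3) holds, and
$$(nh)^{-1/2}+h^\gamma\lesssim n^{-\gamma/(2\gamma+1)}+n^\epsilon r_n^{2\gamma+1}.$$
Theorem 1 gives the bound along every sequence of laws in $\mathcal P_n$, and hence uniformly. If $s<2\gamma$, choose $\epsilon$ so small that $n^\epsilon r_n^{2\gamma-s}\le1$. □
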